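# An Elementary Proof of the Barahona–Grötschel Theorem on Cycle Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barahona and Grötschel showed that the trivial and the cocircuit inequalities describe the cycle polytope of a binary matroid exactly when the matroid has no $F_7^*$, $R_{10}$, or $M(K_5)^*$ minor. They deduced this from Seymour's sums of circuits theorem, which depends on the decomposition of regular matroids. We give a direct proof, by linear algebra over $\mathbb R$ and $GF(2)$, that uses no decomposition theorem. We also recover their minimal linear system for these matroids.

## 1. Introduction

Let $M$ be a binary matroid on a set $E$. A *cycle* of $M$ is a disjoint union of circuits, possibly empty, and a *cocycle* is a cycle of the dual $M^*$. Writing $x^F$ for the incidence vector of $F\subseteq E$, we consider the *cycle polytope*

$$P(M):=\operatorname{conv}\{x^Z\mid Z\text{ is a cycle of }M\}.$$

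Cycles and cocycles have even intersections. Hence $P(M)$ lies in the polytope $Q(M)$ given by

$$0\le x_e\le 1\qquad (e\in E),\tag{1.1}$$

$$x(F)-x(C\setminus F)\le |F|-1\qquad (C\text{ a cocircuit},\ F\subseteq C,\ |F|\text{ odd}),\tag{1.2}$$

where $x(F)=\sum_{e\in F}x_e$. Call $M$ *exact* if $P(M)=Q(M)$. Barahona and Grötschel [3, (3.5) and (4.22)] proved that $M$ is exact if and only if it has no $F_7^*$, $R_{10}$, or $M(K_5)^*$ minor, and they determined the facets in this case.

Their proof reduces the characterization to Seymour's theorem on sums of circuits [14]. That theorem rests on the splitter theorem and the decomposition of regular matroids [13], on Wagner's theorem about graphs with no $K_5$ minor [16], and on a separate treatment of the building blocks. The later work of Grötschel and Truemper [6] also proceeds by decomposition.

We shall use none of these results. In Section 3 we show that a fractional vertex of $Q(M)$, for a minor-minimal inexact $M$, yields three circuits and three cocircuits of $M^*$ in a special position. In Section 4 we construct an excluded minor from these six sets. The facets are determined in Section 5.

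Several of the ideas come from the theory of ideal clutters, whose connection with cycle polytopes is explained in [1]. Most of Section 3 is the binary case of Lehman's theorem [8]. We prove it in full, adapting the known arguments (see [15] and [12, Chap. 78]), which include a count in the manner of de Bruijn and Erdős [5] and a matrix identity of Bridges and Ryser [4]. The facts on unions of two tight cycles or two signatures go back to Guenin [7]. The choice of three of each through one element is from Schrijver's proof [11] of Guenin's theorem on weakly bipartite graphs.

The closest earlier work is that of Abdi and Guenin [2], who studied such triples in binary matroids. They proved that a nonideal binary clutter or its blocker has as a minor the Fano lines, the odd circuits of $K_5$, or the "two-point Fano" clutter. Our Lemma (4.5) is an unsigned counterpart of the part of their argument that leads to $K_5$. Lemma (4.2), which produces $R_{10}$, allows us to stay in one matroid and never pass to the blocker.

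We use only elementary facts about polytopes and binary matroids; for the latter see Oxley [10]. The cycles of $M\backslash e$ are the cycles of $M$ avoiding $e$, and those of $M/e$ are the sets $Z\setminus e$ with $Z$ a cycle of $M$. The *nullity* of a set is the dimension of the space of cycles contained in it. The Fano matroid $F_7$ consists of the nonzero vectors of $GF(2)^3$. The matroid $R_{10}$ consists of the vectors of $GF(2)^5$ with three ones, and is isomorphic to its dual.

## 2. Basic Properties of $P(M)$ and $Q(M)$

For $F\subseteq C\subseteq E$ put

$$d(x;C,F):=\sum_{e\in C\setminus F}x_e+\sum_{e\in F}(1-x_e).$$

Inequality (1.2) says that $d(x;C,F)\ge1$. If a cocycle is partitioned into cocircuits, then any odd subset of it meets one of them oddly. So $Q(M)$ is the set of $x\in[0,1]^E$ satisfying

$$d(x;C,F)\ge 1\qquad(C\text{ a cocycle},\ F\subseteq C,\ |F|\text{ odd}).\tag{2.1}$$

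The *reflection in* $S\subseteq E$ replaces $x_e$ by $1-x_e$ for all $e\in S$. It sends $x^Z$ to $x^{Z\triangle S}$, and it replaces $F$ by $F\triangle(C\cap S)$ in (2.1). Reflection in a cycle therefore preserves both $P(M)$ and $Q(M)$. This is the symmetry used in [3].

**(2.2) Lemma.** *Every minor of an exact binary matroid is exact.*

*Proof.* Dropping coordinate $e$ maps $P(M)$ onto $P(M/e)$, and maps its face $x_e=0$ onto $P(M\backslash e)$. It suffices to prove the same for $Q$. The statement about the face follows at once from (2.1), since inequalities with $e\in F$ hold automatically when $x_e=0$. It is also clear that $Q(M)$ is mapped into $Q(M/e)$.

It remains to extend a given $x\in Q(M/e)$ by a coordinate $x_e\in[0,1]$. For cocycles $C,C'$ containing $e$, the requirements are

$$1-d(x;C\setminus e,F)\le x_e\le d(x;C'\setminus e,F')\qquad(|F|\text{ odd},\ |F'|\text{ even}).$$

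They can be met provided that $d(x;C\setminus e,F)+d(x;C'\setminus e,F')\ge1$ in all cases. If an element of $C\cap C'$ lies in just one of $F,F'$, it contributes $1$ to this sum. Otherwise $F\triangle F'$ is an odd subset of the cocycle $C\triangle C'$ of $M/e$, and the sum is at least $d(x;C\triangle C',F\triangle F')\ge 1$. ∎

**(2.3) Lemma.** *None of $F_7^*$, $M(K_5)^*$, $R_{10}$ is exact.*

*Proof.* Suppose that all cocircuits have at least $g\ge2$ elements, and that $S\subseteq E$ satisfies $|S\triangle Z|>|E|/g$ for every cycle $Z$. Let $x$ equal $1-1/g$ on $S$ and $1/g$ elsewhere. Then $x\in Q(M)$. But $x\notin P(M)$, because the affine function $d(\,\cdot\,;E,S)$ takes the value $|E|/g$ at $x$ and $|S\triangle Z|$ at $x^Z$.

For $F_7^*$ and $M(K_5)^*$ take $g=3$ and $S=E$. Their cycles have at most $4$ and $6$ elements, respectively.

For $R_{10}$, label each vector by the edge of $K_5$ joining its two zero positions. The cycles are then the edge sets of even size with all degrees even. A sum of $1,2,3,4,5$ rows of the representing matrix has $6,6,4,4,10$ ones, respectively, so we may take $g=4$. Let $S$ be a triangle of $K_5$. Each $S\triangle Z$ has odd size and even degrees, so $|S\triangle Z|\ge3>10/4$. ∎

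## 3. Fractional Vertices of $Q(M)$

Let $N$ be a binary matroid. Three cycles $C_1,C_2,C_3$ of $N$, each with at least two elements, form a *bundle at* $e$ if, for all $i\ne j$, we have $C_i\cap C_j=\{e\}$ and $C_i\cup C_j$ has nullity two. Thus the only cycles in $C_i\cup C_j$ are $\emptyset$, $C_i$, $C_j$ and $C_i\triangle C_j$.

Pairwise disjoint sets $Y_1,Y_2,Y_3$ are *companions* of the bundle if, for all $i\neq j$,

$$Y_i\cup Y_j\text{ is a cocircuit of }N,\qquad Y_i\cap C_j=\emptyset,\qquad Y_i\cap C_i\ne\emptyset .$$

**(3.1) Lemma.** *If the binary matroid $M$ is not exact but all its proper minors are, then $N:=M^*$ has a bundle with companions.*

*Proof.* Let $n=|E|$, and let $x$ be any vertex of $Q(M)$ outside $P(M)$.

*Step 1: a change of coordinates.* If $x_e=0$, the exactness of $M\backslash e$ gives $x\in P(M)$. If $x_e=1$, then $e$ is not a coloop of $M$, and reflection in a cycle of $M$ through $e$ leads to the previous case. So $0<x_e<1$ for all $e$. Since $M/e$ is exact, there is a number $\delta_e\neq0$ such that

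$$p^e:=x+\delta_e x^{\{e\}}\in P(M).$$

Reflect all points and both polytopes in $S:=\{e\mid\delta_e<0\}$, keeping their names. Now every $\delta_e$ is positive.

For the rest of the proof, cycles and cocycles are those of $N$. Call a cycle *odd* if it meets $S$ oddly, and call $S\triangle D$ a *signature* if $D$ is a cocycle. Every signature meets every odd cycle oddly. The vertices of $P(M)$ are now the incidence vectors of the signatures, and (2.1) ranges over the pairs with $|F|+|C\cap S|$ odd.

If one of these inequalities holds with equality at $x$, then $F=\emptyset$, since $p^e$ would violate it for $e\in F$. The constraints active at $x$ thus correspond to the odd cycles $C$ with $x(C)=1$. We call these cycles *tight*.

*Step 2: there are exactly $n$ tight cycles.* Choose tight cycles $C_1,\dots,C_n$ whose incidence vectors are the rows of a nonsingular matrix $A$. As $0<x_e<1$ for all $e$, each tight cycle has at least two elements and none contains another. Hence $n\ge3$ and $C_i\neq E$. Let $r_e$ be the number of $C_i$ containing $e$, and put

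$$V_e:=\{z\in\mathbb R^E\mid z(C)=0\text{ for every tight }C\text{ with }e\notin C\}.$$

We claim that

$$|C_i|\le\dim V_e\le r_e\qquad\text{whenever } e\notin C_i.\tag{3.2}$$

The upper bound holds because the $n-r_e$ rows of $A$ avoiding $e$ are independent. For the lower bound, write $p^e$ as a convex combination, with positive coefficients, of vectors $x^B$ of signatures. Each such $B$ meets every tight cycle avoiding $e$ exactly once, so $x^B-x\in V_e$. Each element of $C_i$ lies in some such $B$. Hence the restrictions of the $x^B$ to $C_i$ include all unit vectors, and the restriction of $V_e$ to $C_i$ has dimension at least $|C_i|-1$. The vector $x^{\{e\}}\in V_e$ restricts to zero, and (3.2) follows.

Consequently

$$n=\sum_i\sum_{e\notin C_i}\frac1{n-|C_i|}\le\sum_e\sum_{i:\,e\notin C_i}\frac1{n-r_e}\le n .$$

So every element is avoided by some $C_i$, and equality holds throughout (3.2). In particular, the rows of $A$ avoiding $e$ span the incidence vectors of all tight cycles avoiding $e$. Now let $C$ be tight and write $x^C=\sum\mu_ix^{C_i}$. Then $\mu_i=0$ whenever $C_i$ has an element outside $C$. Hence $C$ contains, and so equals, some $C_i$.

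*Step 3: unions of two tight cycles.* Let $i\ne j$ and let $C\subseteq C_i\cup C_j$ be an odd cycle. Then $C':=C\triangle C_i\triangle C_j$ is also odd, and

$$x^C+x^{C'}\le x^{C_i}+x^{C_j}.$$

Taking the inner product with the positive vector $x$ shows that $C$ and $C'$ are tight and that the two sides are equal. By Step 2 and linear independence, $C$ is $C_i$ or $C_j$. Exactly half of the cycles in $C_i\cup C_j$ are odd, so this set has nullity two.

Since $n\ge3$, it also follows that some $e$ lies outside $C_i\cup C_j$. Equality in (3.2) gives $|C_i|=r_e=|C_j|$. Thus all row and column sums of $A$ have the same value $r\ge2$, and $x=(1/r,\dots,1/r)$.

*Step 4: the neighbours of $x$.* Exactly $n$ constraints are active at $x$. So for each $i$ there is a vertex $y$ of $Q(M)$, adjacent to $x$, with $y(C_k)=1$ for all $k\ne i$ and $y(C_i)>1$.

Suppose that $y\notin P(M)$, and apply Steps 1–3 to $y$. Every element lies in some $C_k$ with $k\neq i$, so the numbers $\delta_e$ belonging to $y$ are already positive in the present coordinates. Hence $y$ is a constant vector too. This forces $y=x$, a contradiction.

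Therefore $y=x^{B_i}$ for a signature $B_i$. The number $q_i:=|B_i\cap C_i|-1$ is even, and $0<q_i<r$. Summing $|B_i\cap C_k|$ over $k$ gives $r|B_i|=n+q_i$. So all $q_i$ are congruent modulo $r$, and they have a common value $q\ge2$.

Let $G$ be the matrix with columns $x^{B_1},\dots,x^{B_n}$, and $J$ the all-ones matrix. We have shown that $AG=J+qI$. Since $A$ commutes with $J$, also $GA=A^{-1}(J+qI)A=J+qI$. In other words,

$$|\{i\mid e\in C_i,\ f\in B_i\}|=\begin{cases}q+1&\text{if }e=f,\\ 1&\text{if }e\ne f.\end{cases}\tag{3.3}$$

*Step 5: the bundle.* Fix $e\in E$. By (3.3) we may assume that $e\in C_i\cap B_i$ for $i=1,2,3$. For distinct $i,j\le3$, (3.3) gives $C_i\cap C_j=B_i\cap B_j=\{e\}$, and Step 4 gives $B_i\cap C_j=\{e\}$. So $C_1,C_2,C_3$ form a bundle. The sets $Y_i:=B_i\setminus e$ are pairwise disjoint, and $Y_i$ meets $C_i$ but not $C_j$.

By symmetry it remains to show that the nonempty cocycle $Y_1\cup Y_2=B_1\triangle B_2$ is a cocircuit. Let $D$ be a cocycle inside it. The signature $B:=B_1\triangle D$ lies in $B_1\cup B_2$. For $k>2$ it meets $C_k$ oddly and at most twice, hence once. Multiplication by $A$ now shows that

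$$x^B-x=\lambda_1(x^{B_1}-x)+\lambda_2(x^{B_2}-x),\qquad\text{where }\lambda_i=(|B\cap C_i|-1)/q\ge0.$$

Evaluating at an element of $Y_3$ gives $\lambda_1+\lambda_2=1$. So the 0/1-vector $x^B$ is a convex combination of $x^{B_1}$ and $x^{B_2}$, and must equal one of them. Thus $D=\emptyset$ or $D=Y_1\cup Y_2$. ∎

## 4. Bundles and the Excluded Minors

In this section the elements of $N$ are regarded as vectors over $GF(2)$. We write $\Sigma S$ for the sum of a set $S$ and $\langle S\rangle$ for its span. Contracting $U$ amounts to computing modulo $\langle U\rangle$.

For a bundle at $e$ put $X_i:=C_i\setminus e$ and $T:=C_1\cup C_2\cup C_3$. Then

$$\Sigma X_1=\Sigma X_2=\Sigma X_3=e\neq 0.$$

The bundle is *plain* if these equations generate all linear relations in $T$, that is, if $T$ has nullity three.

A set $S\subseteq X$ *splits* $X$ if $\emptyset\ne S\ne X$. It *separates* two elements if it contains exactly one of them. We need the following observation.

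**(4.1)** *If $S$ and $S'$ split $X$, then some pair of elements of $X$ is separated by both.*

Indeed, if one set contains the other, take an element of the smaller and an element outside the larger. Otherwise take one element from each of $S\setminus S'$ and $S'\setminus S$.

**(4.2) Lemma.** *In a binary matroid with no $F_7$ or $R_{10}$ minor, every bundle is plain.*

*Proof.* Take a counterexample $N$ with as few elements as possible. Its ground set is $T$. Suppose that some $z\in X_3$ is not spanned by $C_1\cup C_2$. Then $X_3\neq\{z\}$, and contracting $z$ changes the nullity neither of $T$ nor of any $C_i\cup C_j$. This gives a smaller counterexample.

By symmetry, then, each $C_i\cup C_j$ spans $N$. Its rank is $|X_i|+|X_j|-1$. So the $X_i$ have a common size $m$, and $N$ has rank $2m-1$ and nullity $m+2\ge4$. Any two elements lie in some $C_i\cup C_j$, so $N$ is simple. If $m=2$, it follows that $N=F_7$. Hence $m\ge3$.

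For each $z\in X_3$ choose $S_z\subseteq X_1$ and $S'_z\subseteq X_2$ with

$$z\equiv\Sigma S_z+\Sigma S'_z\pmod{\langle e\rangle}.$$

By taking complements we may assume that $|S_z|,|S'_z|\le m/2$. For $Z\subseteq X_3$ we have

$$\mathop{\triangle}_{z\in Z}S_z\in\{\emptyset,X_1\}\iff Z\in\{\emptyset,X_3\},\tag{4.3}$$

because each side says that $\Sigma Z\in\langle C_2\rangle$. Thus the $S_z$ are distinct and split $X_1$. By counting dimensions, they generate, together with $X_1$, all subsets of $X_1$. So any two elements of $X_1$ are separated by some $S_z$. Taking $Z=X_3$ in (4.3) shows that the number of such $z$ is even, and hence at least two. The same statements hold for the $S'_z$ in $X_2$.

*Any two sets $S_z,S_w$ are disjoint or nested.* If not, then $S_z\cap S_w$, $S_z\setminus S_w$ and $S_w\setminus S_z$ are nonempty. By the bound on sizes, so is $X_1\setminus(S_z\cup S_w)$. Use (4.1) to fix $g,g'\in X_2$ separated by both $S'_z$ and $S'_w$. Choose $f,f'\in X_1$ separated by both $S_z$ and $S_w$, and contract the other elements of $X_1\cup X_2$. Then $e,f,g$ form a basis, and

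$$f'=f+e,\qquad g'=g+e,\qquad z,w\in\{f+g,\ f+g+e\}.$$

We are free to take $f,f'$ both inside or both outside $S_z\triangle S_w$, and the resulting values of $z+w$ differ by $e$. One of the choices therefore gives $z+w=e$, and so an $F_7$ minor, a contradiction.

*Every $S_z$ is a singleton.* Otherwise let $S_z$ be minimal among those with at least two elements. A set $S_w$ separating two elements $f,f'$ of $S_z$ is properly contained in $S_z$, so it is $\{f\}$ or $\{f'\}$. There are at least two such sets, so both occur. Thus every singleton in $S_z$ is one of the $S_w$. These singletons and $S_z$ have empty symmetric difference, and their number is at most $m/2+1<m$. This contradicts (4.3).

Likewise every $S'_z$ is a singleton. We can therefore write $X_1=\{f_1,\dots,f_m\}$, $X_2=\{g_1,\dots,g_m\}$ and $X_3=\{z_1,\dots,z_m\}$ so that $f_t+g_t+z_t\in\{0,e\}$ for all $t$.

If one of these sums is $0$, contract its three terms. The rank drops by two, each $C_i\cup C_j$ still spans and so still has nullity two, and $T$ has nullity $m+1\ge4$. This is a smaller counterexample. So all $m$ sums equal $e$, and adding them shows that $m$ is odd.

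For every $t>3$ contract $f_t$ and $g_t$, and delete $z_t$, which has become equal to $e$. What remains has rank five. It consists of $e$ and a $3\times3$ array with rows $(f_t,g_t,z_t)$, $t\le3$, in which every row and every column has sum $e$. These six relations span a space of dimension five, so they determine the matroid. In $R_{10}$, labelled as in the proof of (2.3), the same relations hold for $e=45$ and the array

$$\begin{matrix}12&25&14\\24&23&35\\15&34&13\end{matrix}$$

since every row and every column forms a quadrilateral of $K_5$ with the edge $45$. As $R_{10}$ also has rank five, it is a minor of $N$, a contradiction. ∎

We turn to plain bundles. Each $v\in\langle T\rangle$ can then be written as $\Sigma S_1+\Sigma S_2+\Sigma S_3$, where $S_i\subseteq X_i$ is determined up to complementation in $X_i$. The *type* of $v$ is the set of indices $i$ for which $S_i$ splits $X_i$.

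**(4.4) Lemma.** *Let $N$ be a binary matroid with a plain bundle and with no $F_7$ or $M(K_5)$ minor. Among the elements of $N$ lying in $\langle T\rangle$,*

(a) *none has type $\{1,2,3\}$;*

(b) *the types $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ do not all occur.*

*Proof.* In each case we select two elements $f_i,f_i'$ of each $X_i$ and contract the others. Then $e,f_1,f_2,f_3$ are independent and $f_i'=f_i+e$.

(a) If $y$ has type $\{1,2,3\}$, select pairs separated by its sets $S_i$. Then $y\equiv f_1+f_2+f_3\pmod{\langle e\rangle}$. After $y$ is contracted, $e$ and the six selected elements form $F_7$.

(b) Suppose that $y_{12},y_{13},y_{23}$ have the indicated types. By (4.1) we can select the pairs so that $y_{ij}\equiv f_i+f_j\pmod{\langle e\rangle}$. Interchanging $f_2$ with $f_2'$ and $f_3$ with $f_3'$ as necessary, we get $y_{12}=f_1+f_2$ and $y_{13}=f_1+f_3$. If $y_{23}=f_2+f_3$, we have four independent vectors and their six pairwise sums, which is $M(K_5)$. If $y_{23}=f_2+f_3+e$, contract $y_{12}$. Then $e,f_1,f_1',f_3,f_3',y_{13},y_{23}$ form $F_7$. ∎

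The companions will force one of these two configurations in a contraction of $N$. The underlying picture in a graph is that of linking three vertices by a triangle minor. One joins two of them by a path $L$, and then joins the third to two different points of $L$. The argument is related to the known results on $M(K_4)$ minors through three given elements [9], but does not use them.

**(4.5) Lemma.** *A binary matroid that has a plain bundle with companions has an $F_7$ or $M(K_5)$ minor.*

*Proof.* Suppose that $N$, with ground set $E$, is a counterexample. Let $t_1,t_2,t_3$ be the nonzero vectors of $GF(2)^2$. Since the sets $Y_i\cup Y_j$ are cocycles, there is a linear map $\pi:\langle E\rangle\to GF(2)^2$ taking the elements of $Y_i$ to $t_i$ and all other elements to $0$. Since they are cocircuits, for $\{i,j,k\}=\{1,2,3\}$ the hyperplane $H_k:=E\setminus(Y_i\cup Y_j)$ satisfies

$$\langle H_k\rangle=\pi^{-1}(\{0,t_k\}).$$

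Every $C_j$ meets every $Y_i$ evenly. For $j=i$ this holds because $C_i\cap Y_i$ is the intersection of $C_i$ with a cocircuit. As the bundle is plain, the rule

$$\alpha(\Sigma S):=(|S\cap Y_1|,|S\cap Y_2|,|S\cap Y_3|)\bmod 2\qquad(S\subseteq T)$$

defines a linear map from $\langle T\rangle$ onto $GF(2)^3$. If the $i$th coordinate of $\alpha(v)$ is $1$, then $i$ belongs to the type of $v$. Moreover $\ker\alpha\subseteq\ker\pi$.

From now on all vectors are taken modulo $\ker\alpha$. Then $\langle T\rangle$ becomes a space $W$ with basis $u_1,u_2,u_3$, where $u_i$ is the image of any element of $C_i\cap Y_i$, and $\pi(u_i)=t_i$. If $U\subseteq E$ is independent modulo $W$, then $N/U$ and $N$ have the same restriction to $T$. Applying (4.4) to $N/U$, we obtain:

**(4.6)** *If $U\subseteq E$ is independent modulo $W$, then, modulo $\langle U\rangle$, no element equals $u_1+u_2+u_3$, and the vectors $u_1+u_2$, $u_1+u_3$, $u_2+u_3$ do not all occur as elements.*

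We have $\langle H_3\rangle\cap W=\{0,\ u_3,\ u_1+u_2,\ u_1+u_2+u_3\}$. Choose a minimal $L\subseteq H_3$ whose sum is one of the last two vectors. No nonempty proper subset of $L$ has its sum in $W$, since that subset or its complement would contradict minimality. So $L\setminus g$ is independent modulo $W$ for each $g\in L$. As $g\equiv\Sigma L$ modulo $\langle L\setminus g\rangle$, (4.6) gives

$$\Sigma L=u_1+u_2.$$

It follows that $L\cup\{u_1,u_3\}$ is independent. The space $\Lambda:=\langle L\cup\{u_1\}\rangle$ contains $u_2$ but not $u_3$.

For $k=1,2$ the set $H_k$ spans $u_1+u_2+u_3$. So we can choose a minimal $A_k\subseteq H_k$ with

$$\Sigma A_k=u_3+c_k\quad\text{for some }c_k\in\Lambda.$$

Each $A_k$ is nonempty and independent modulo $\Lambda$. Applying $\pi$ gives

$$\pi(c_1)\in\{t_2,t_3\},\qquad \pi(c_2)\in\{t_1,t_3\}.\tag{4.7}$$

Extend $A_1$ to a maximal subset $B$ of $A_1\cup A_2$ that is independent modulo $\Lambda$. For $a\in A_1$ and $g\in L$ put

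$$U(a,g):=(B\setminus a)\cup(L\setminus g).$$

This set is independent modulo $W$. Indeed, $B\cup L\cup\{u_1\}$ is independent, and the equations for $\Sigma A_1$ and $\Sigma L$ allow us to exchange $a$ for $u_3$ and $g$ for $u_2$. We deduce:

**(4.8)** *Let $a\in A_1$ and $0\ne c\in\Lambda$. If some element equals $u_3+c$ modulo $\langle B\setminus a\rangle$, then $c=u_1+\Sigma S$ for some $S\subseteq L$.*

For otherwise $c=\Sigma S$ with $\emptyset\neq S\subseteq L$. Taking $g\in S$, we find that the element equals $u_1+u_2+u_3$ modulo $\langle U(a,g)\rangle$, contrary to (4.6).

Any $a\in A_1$ itself equals $u_3+c_1$ modulo $\langle B\setminus a\rangle$, and $c_1\ne0$ by (4.7). Hence $c_1=u_1+\Sigma S$ for some $S\subseteq L$, and so $\pi(c_1)\in\{t_1,t_2\}$. Now (4.7) shows that $\pi(c_1)=t_2$, and therefore $c_2\notin\{0,c_1\}$.

Write each $y\in A_2\setminus B$ as $y=\Sigma B_y+c_y$, with $B_y\subseteq B$ and $c_y\in\Lambda$. Compare the $\Lambda$-components, in $\langle B\rangle\oplus\Lambda$, of the two sides of $\Sigma A_2=\Sigma A_1+c_1+c_2$. This gives

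$$\sum_{y\in A_2\setminus B}c_y=c_1+c_2\notin\{0,c_1\}.$$

So some $y$ has $c_y\notin\{0,c_1\}$. Since $A_2$ is independent modulo $\Lambda$, the set $B_y$ is not contained in $A_2$, and hence it contains some $a\in A_1$. Modulo $\langle B\setminus a\rangle$ we have

$$a\equiv u_3+c_1,\qquad y\equiv a+c_y\equiv u_3+c_1+c_y .$$

By (4.8), $c_1+c_y=u_1+\Sigma S'$ for some $S'\subseteq L$, and $S'\ne S$ because $c_y\ne0$. Choose $g\in S\triangle S'$. Modulo $\langle U(a,g)\rangle$, the element $g$ equals $u_1+u_2$, while $a$ and $y$ equal $u_1+u_3$ and $u_2+u_3$ in some order. This contradicts (4.6). ∎

**(4.9) Theorem** (Barahona and Grötschel [3, (3.5)]). *For a binary matroid $M$, the inequalities* (1.1) *and* (1.2) *define $P(M)$ if and only if none of $F_7^*$, $R_{10}$, $M(K_5)^*$ is a minor of $M$.*

*Proof.* An exact matroid has none of these minors, by (2.2) and (2.3). If $M$ is not exact, let $M_0$ be a minor of $M$ that is minimal with this property. By (3.1), $M_0^*$ has a bundle with companions. Apply (4.5) if the bundle is plain and (4.2) if it is not. In either case $M_0^*$ has an $F_7$, $R_{10}$, or $M(K_5)$ minor, and we conclude by taking duals. ∎

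## 5. Facets of $P(M)$

It remains to remove the redundant inequalities. Two elements are *coparallel* if they form a cocircuit. The elements other than coloops fall into coparallel classes. Choose a representative of each class, and obtain $\bar M$ from $M$ by deleting the coloops and contracting the other members of the classes. The cocircuits of $\bar M$ are the cocircuits of $M$ that consist of representatives, and each has at least three elements.

A *cotriangle* is a cocircuit of size three. An element $h$ is a *chord* of a cocircuit $C$ if $C=D\triangle D'$ for cocircuits $D,D'$ with $D\cap D'=\{h\}$. A linear system defining a polytope is *minimal* if its equations are independent and define the affine hull, and its inequalities induce distinct facets.

**(5.1) Theorem** (Barahona and Grötschel [3, (4.22)]). *For a binary matroid $M$ consider the constraints*

(a) *$x_e=0$, where $e$ is a coloop;*

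(b) *$x_e-x_f=0$, where $e$ is a representative and $f$ is another member of its class;*

(c) *$0\le x_e\le1$, where $e$ is an element of $\bar M$ lying in no cotriangle;*

(d) *$x(F)-x(C\setminus F)\le|F|-1$, where $C$ is a chordless cocircuit of $\bar M$ and $F\subseteq C$ has odd size.*

*They form a minimal system defining $P(M)$ if and only if none of $F_7^*$, $R_{10}$, $M(K_5)^*$ is a minor of $M$.*

*Proof.* All these constraints hold on $Q(M)$; for (a) and (b) use the cocircuits of size one and two. So if they define $P(M)$, then $M$ is exact, and (4.9) excludes the three minors.

Conversely, suppose that $M$ has none of the three minors. Then $P(\bar M)=Q(\bar M)$ by (4.9). The equations (a) and (b) are independent, and $P(M)$ is obtained from $P(\bar M)$ by filling in the remaining coordinates according to them. The point $(\frac12,\dots,\frac12)$ is interior to $Q(\bar M)$. It therefore suffices to show that (c) and (d) define $Q(\bar M)$, and that each of them is the only one active at some point of $Q(\bar M)$. We work in $\bar M$ from now on.

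Suppose that $C=D\triangle D'$ has the chord $h$, and let $F\subseteq C$ be odd, say with $|F\cap D|$ odd. Both $D$ and $D'$ are smaller than $C$, and

$$d(x;C,F)=d(x;D,F\cap D)+d\bigl(x;D',(F\cap D')\cup\{h\}\bigr)-1 .$$

By induction, (d) implies all of (1.2). For a cotriangle $\{e,f,g\}$, the inequalities with $F=\{f\}$ and $F=\{g\}$ together give $x_e\ge0$, and the other two give $x_e\le1$. Hence (c) and (d) define $Q(\bar M)$.

For an inequality in (c), give $x_e$ the corresponding value $0$ or $1$, and set all other coordinates equal to $\frac12$. Every cocircuit has at least three elements different from $e$, so all other inequalities are strict.

For an inequality in (d), put $k=|C|$, and let $x$ equal $1-1/k$ on $F$, $1/k$ on $C\setminus F$, and $\frac12$ elsewhere. Then $d(x;C,F)=1$. The inequalities (c) are strict, and so are those belonging to the other odd subsets of $C$. Now let $C'\ne C$ be a cocircuit. If $C'\setminus C=\{h\}$, then the cocycle $C\triangle C'$ consists of $h$ and a proper subset of $C$. It is therefore a cocircuit, and $h$ is a chord of $C$, a contradiction. So $|C'\setminus C|\ge2$. Each sum $d(x;C',F')$ then has two terms equal to $\frac12$ and at least one further positive term, and so exceeds $1$. ∎

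None of the three excluded minors is graphic, and only $M(K_5)^*$ is cographic. As in [3], Theorem (5.1) therefore gives the facets of the Eulerian subgraph polytope of every graph, and of the cut polytope of every graph with no $K_5$ minor.
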